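# The Phase Transition for Exact Recovery of Pairwise Interaction Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lyu, King and Xu showed that minimizing a weighted sum of nuclear norms recovers a pairwise interaction tensor from $O(nr\log^2 n)$ entries, and they observed a sharp phase transition in simulations. We prove that this transition exists and locate it. For random singular vectors and ranks proportional to the dimensions, we give a formula for the critical number of observations, valid for all aspect ratios, rank ratios and weights. Above it recovery is exact, and below it the error is macroscopic. With the best weights, the recovery region is described by seven explicit inequalities, one for each nonempty set of interaction matrices. The observation operator is not orthogonal, and in general the threshold differs from the one for Gaussian measurements. In the symmetric case the two agree exactly up to the satisfiability threshold of random 3-XORSAT.

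## 1 Introduction

Pairwise interaction tensors model data with three attributes, such as user, item and time, as a sum of three low-rank matrices [1]:

$$T_{ijk}=(A_1)_{ij}+(A_2)_{jk}+(A_3)_{ki}.\tag{1}$$

Chen et al. [2] proved that a convex program recovers such a tensor from $O(nr\log^2n)$ random entries. Their experiments showed much more. Recovery switches abruptly from failure to success at a small multiple of the number of degrees of freedom. Their theorem does not locate this transition or say how the weights in the program affect it.

The difficulty, which they identified, is that the observation operator is not orthogonal. Each observation mixes three matrices, and different observations share matrix entries. Hence observations can be redundant, and the three matrices compete for them. Neither effect is captured by the theory of Gaussian measurements.

In this paper, we determine the transition exactly. The observation operator enters the answer only through its leverage scores under rescalings of the three matrices, and these are given by a recursion on a random tree. Optimizing the weights then gives a simple rule. Recovery is possible when, for every set of matrices, the rank of the observations on that set exceeds the sum of the corresponding statistical dimensions.

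## 2 The threshold for recovering pairwise interaction tensors

We first specify the problem. We then describe what each matrix requires and what the observations supply, and combine the two in the main theorems.

**Recovery problem.** Indices $b\in\{1,2,3\}$ are cyclic. Let

$$\mathcal E_b=\{X\in\mathbb R^{n_b\times n_{b+1}}:\mathbf 1^TX=0\},\qquad N_b=\dim\mathcal E_b,\qquad \mathcal E=\mathcal E_1\oplus\mathcal E_2\oplus\mathcal E_3 .$$

We take the tensor to have mean zero. It then has a unique representation (1) with $A_b\in\mathcal E_b$ [2, Proposition 1]. Given the entries in a uniformly random set $\Omega$ of $m$ triples, we solve

$$\min_{X\in\mathcal E}\ \sum_b\lambda_b\|X_b\|_*\quad\text{subject to}\quad (X_1)_{ij}+(X_2)_{jk}+(X_3)_{ki}=T_{ijk},\ \ (i,j,k)\in\Omega.\tag{2}$$

The program of [2] uses $\lambda\propto(\sqrt{n_3},\sqrt{n_1},\sqrt{n_2})$.

Let $A_b=U_bD_bV_b^T$ have rank $r_b$. The orthonormal frames $U_b$ (in $\mathbf 1^\perp$) and $V_b$ are uniformly distributed, and all six frames and $\Omega$ are independent. The positive singular values are arbitrary. This covers centered products of Gaussian factors, as used in the simulations of [2].

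As $n\to\infty$, we assume that the ratios $n_b/n$ and the weights have positive finite limits, that $r_b/\min(n_b,n_{b+1})$ has a limit in $(0,1)$, and that $m/n^2\to\mu\in(0,\infty)$. Put $\bar N_b=\lim N_b/n^2$ and $\nu_b=\mu/\bar N_b$.

**What a matrix requires.** Let $\partial_b$ be the subdifferential of the nuclear norm on $\mathcal E_b$ at $A_b$. Let $G$ be an independent isotropic Gaussian in $\mathcal E_b$ with $\mathbb E\|G\|_F^2=1$. For $u\ge0$ and $0<\ell<1$, define

$$d_b(u)=\lim\mathbb E\operatorname{dist}^2(uG,n^{-1/2}\partial_b),\qquad M_b=\min_{u>0}\frac{d_b(u)}{u^2},\qquad \Lambda_b(\ell)=\frac{1-\ell}{\ell}\max_{u\ge0}\,[\ell u^2-d_b(u)].$$

The function $d_b$ is a Marchenko–Pastur integral, given in (7) below. The number $M_b\in(0,1)$ is the threshold, as a fraction of $N_b$, for recovering $A_b$ alone from Gaussian measurements [3, 4, 5]. The function $\Lambda_b$ is increasing and vanishes at $M_b$.

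**What the observations supply.** For $\rho\in(0,\infty)^3$, consider the distributional recursion

$$\frac1{v_b}=\frac1{\rho_b}+\sum_{j=1}^{\mathrm{Poisson}(\nu_b)}\frac1{\sum_{c\ne b}v_{c,j}},\tag{3}$$

where the $v_{c,j}$ are independent copies of $v_c$, and $1/0=\infty$. Iteration from $v_b=\rho_b$ decreases to a solution. Set $\ell_b(\rho)=1-\mathbb Ev_b/\rho_b$, so that $0<\ell_b\le1-e^{-\nu_b}$.

For nonempty $S\subseteq\{1,2,3\}$, let $x\in[0,1]^S$ be the largest solution of

$$x_b=1-e^{-z_b},\qquad z_b=\nu_b\prod_{c\in S\setminus b}x_c,\tag{4}$$

and set

$$R_S=\mu-\Big(\mu\prod_{b\in S}x_b-\sum_{b\in S}\bar N_b(1-e^{-z_b}-z_be^{-z_b})\Big)_+ .$$

For a triple $\tau$, let $a_\tau\in\mathcal E$ represent the corresponding observation. A *block scalar* is an operator that is a multiple of the identity on each $\mathcal E_b$. We regard $\rho$ and $\lambda$ as block scalars, and write $\operatorname{tr}_b$ for the trace of the $b$-th diagonal block.

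**Proposition 1.** *Let $\Pi_\rho$ be the orthogonal projection onto $\rho^{1/2}\operatorname{span}\{a_\tau:\tau\in\Omega\}$. Then $\mathbb E\operatorname{tr}_b\Pi_\rho/N_b\to\ell_b(\rho)$. The expected rank of the observation operator restricted to $\bigoplus_{b\in S}\mathcal E_b$ is $(R_S+o(1))n^2$.*

**The threshold for given weights.** Define

$$\Theta(\lambda,\mu)=\inf_{\rho>0,\ \sum\rho_b=1}\ \sum_b\lambda_b^2\rho_b\,\Lambda_b(\ell_b(\rho)),\qquad \mu_c(\lambda)=\inf\{\mu:\Theta(\lambda,\mu)>0\}.$$

**Theorem 1.** *We have $0<\mu_c(\lambda)<\infty$, and the following hold with probability tending to one.*

1. *If $\mu>\mu_c(\lambda)$, then $(A_1,A_2,A_3)$ is the unique solution of (2).*
2. *If $\mu<\mu_c(\lambda)$, then every solution satisfies $\|X-A\|_F\ge c\sqrt n\,\sigma_{\min}$. Here $\sigma_{\min}$ is the least nonzero singular value of the three matrices, and $c>0$ does not depend on $n$.*

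When the nonzero singular values are comparable, as they are for Gaussian factors, part 2 says that the relative error stays bounded away from zero.

**The threshold for the best weights.** Let $u_b^*$ minimize $d_b(u)/u^2$.

**Theorem 2.** *The number $\inf_\lambda\mu_c(\lambda)$ is the infimum of those $\mu$ for which*

$$\sum_{b\in S}\bar N_bM_b<R_S\qquad\text{for every nonempty }S\subseteq\{1,2,3\}.\tag{5}$$

*If (5) holds at $\mu$, there is a $\rho^*$ with $\ell_b^*:=\ell_b(\rho^*)>M_b$ for all $b$. For any such $\rho^*$, the weights*

$$\lambda_b^2=\frac{\bar N_b\,\ell_b^*(1-\ell_b^*)}{\rho_b^*\,(1-M_b)^2(u_b^*)^2}\tag{6}$$

*satisfy $\mu_c(\lambda)\le\mu$.*

All proofs are given in the supplementary material below.

**Related work.** After [2], Raskutti et al. [6] studied pairwise interaction tensors in regression, and Zhang et al. [7] analyzed convex and nonconvex methods for a larger quadratic family. For a single incoherent matrix, the optimal order of the sample size was recently determined [8, 9]. These results give orders of magnitude and do not locate a transition.

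Sharp thresholds are known for Gaussian measurements [3, 4, 5], for measurements with independent entries [10] or sufficiently concentrated rows [11], and for demixing components in independent uniformly random orientations [12]. In those settings the operator matters only through the number of measurements. Dudeja et al. [13] treat structured designs with separable regularizers. They require powers of the Gram matrix to be nearly scalar entry by entry, which fails here.

We borrow several ideas. The fields $\xi$ and $\zeta$ below are analogues of the two messages in orthogonal and vector approximate message passing [14, 15]. Inverting an averaged resolvent is a device from free probability [16]. Proposition 1 adapts the tree and peeling computations of [17, 18] to several types, and Lemma 1 uses Lück's determinant argument [19]. The scaling $\rho^*$ is found as in Barthe [20]. Correcting a certificate with fresh samples goes back to Gross [21].

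## 3 Outline of the method

We smooth the optimality condition of (2). This gives a primal variable $H$, which represents a possible error, and a dual variable $Y$, which represents a possible certificate. Within each block, both are linear combinations of two nearly orthogonal fields $\xi$ and $\zeta$.

Given the observations, $\xi$ has nearly block scalar covariance. This limits its correlation with any vector in the kernel or the row space of the observation operator. The field $\zeta$ behaves like a Gaussian matrix, which limits its correlation with descent directions and subgradients. Together these limits exclude a certificate when $\Theta<0$ and exclude a large error when $\Theta>0$. In the second case, the defect of the certificate is uniformly small on all triples, and a few fresh observations remove it exactly.

## 4 Examples

**Equal sizes and ranks.** Let $n_b=n$ and $r_b/n\to\alpha$. Then each $M_b$ equals

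$$M(\alpha)=\min_{t\ge0}\Big\{\alpha(2-\alpha)+\alpha t^2+\frac{1-\alpha}\pi\int_0^2(s\sqrt{1-\alpha}-t)_+^2\sqrt{4-s^2}\,ds\Big\}.$$

By symmetry, $\ell_b(1,1,1)=R_{\{1,2,3\}}/3$. Theorem 2 therefore shows that the equal weights of [2] are optimal, and that $\mu_c$ solves

$$\mu-\big(\mu x^3-3x+3\mu x^2(1-x)\big)_+=3M(\alpha),$$

where $x$ is the largest root of $x=1-e^{-\mu x^2}$.

The positive part vanishes up to $\mu\approx2.754$, which is three times the 3-XORSAT threshold $0.918$. So $\mu_c$ equals the Gaussian value $3M(\alpha)$ until $M(\alpha)$ reaches that threshold, and is strictly larger afterwards. As $\alpha\to1$ it diverges, while the Gaussian value stays below $3$.

**Unequal ranks.** For $S=\{b\}$, condition (5) reads $1-e^{-\nu_b}>M_b$. Let $n_b=n$ and $r_1/n\to1/3$, so that $M_1\approx0.694$ [4], and let the other two rank ratios be very small. About $0.69n^2$ Gaussian measurements suffice. Program (2) needs at least $1.18n^2$ entries for every fixed choice of weights.

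## 5 Conclusion

We located the phase transition of weighted nuclear norm recovery for pairwise interaction tensors and found the best weights. The result gives the exact cost of the non-orthogonal observation operator. It concerns noiseless observations, random singular vectors and proportional ranks. Sharp thresholds for slowly growing ranks or deterministic singular vectors are not addressed here.

---

# Supplementary material

For elements of $\mathcal E$, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm sp}$ is the largest spectral norm of a block. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Constants $c,C>0$ do not depend on $n$.

Adding observations shrinks the feasible set. By the usual coupling, we may therefore observe each triple independently with probability $p$, where $pn_1n_2n_3\sim\mu n^2$. For part 2 of Theorem 1 this reduction is valid because we exhibit a feasible point with a smaller objective. For Proposition 1 it is valid because each observation changes a trace or rank by at most one.

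## A The observation operator

We use two elementary facts.

**(F1)** We have $\|a_\tau\|^2\le3$, and the sum of $a_\tau a_\tau^T$ over all triples is the block scalar $(n_3,n_1,n_2)$. The cross terms vanish by centering.

**(F2)** The group $\mathcal G=S_{n_1}\times S_{n_2}\times S_{n_3}$ acts on $\mathcal E$ and permutes the $a_\tau$ transitively. In each block, the doubly centered matrices form an absolutely irreducible representation that occurs once in $\mathcal E$. These three subspaces have total codimension $O(n)$. Hence an operator $Q$ commuting with $\mathcal G$ acts on them as a block scalar $\beta$, and $\|Q-\beta\|_{\rm HS}\le C\sqrt n\|Q\|$.

**Proof of Proposition 1.** Centering imposes $O(n)$ constraints, so it changes ranks and block traces by $O(n)$. We therefore use the $0/1$ incidence matrix between observations and matrix entries in the blocks of $S$. Its bipartite graph converges locally to a tree. In this tree an entry of type $b$ has $\mathrm{Poisson}(\nu_b)$ child observations, each with one child of every other type in $S$. Indeed, in a bounded exploration each new observation introduces a new index with probability $1-o(1)$.

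Give the entries of block $b$ independent $N(0,\rho_b)$ values. The conditional variance of an entry $e$ of that block, given the observations, is $\rho_b(1-(\Pi_\rho)_{ee})$. It can only increase if we keep just the observations within a fixed distance of $e$. On a finite tree it is computed by (3), restricted to $S$. Thus

$$\limsup\,(1-\mathbb E\operatorname{tr}_b\Pi_\rho/N_b)\le\mathbb Ev_b/\rho_b.\tag{A1}$$

The numbers $x_b=\mathbb P(v_b=0)$ solve (4). Let $S_j$ be the $j$-th denominator in the sum in (3), and let $v_b^{(j)}$ be $v_b$ with that term removed. On $\{v_b>0\}$,

$$1-v_b/\rho_b=\sum_jv_b/S_j=\sum_jv_b^{(j)}/(v_b^{(j)}+S_j).$$

Take expectations using the Poisson size-bias identity, multiply by $\bar N_b$, and sum over $b$. With independent $v_b$, this gives

$$\sum_{b\in S}\bar N_b\frac{\mathbb Ev_b}{\rho_b}=\sum_{b\in S}\bar N_b(1-x_b)-\mu\,\mathbb P(\text{at least two }v_b>0)=\sum_{b\in S}\bar N_b-\mu+D(x),$$

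where $D(x)$ is the expression inside the positive part in $R_S$.

For any solution of (4), the number $y=\mu\prod x_b$ equals $\bar N_bz_b(1-e^{-z_b})$ for every $b$. This relation defines increasing functions $z_b(y)$ on $[0,\infty)$. It makes $D$ a function of $y$ with $D(0)=0$ and

$$D'(y)=1-\sum_b\frac{z_b}{e^{z_b}-1+z_b}.$$

This derivative is increasing. By convexity, $D(x)\le D(x^{\max})_+$, where $x^{\max}$ is the largest solution of (4). So the weighted sum of the right sides of (A1) is at most $\sum\bar N_b-R_S$.

For the reverse bound, repeatedly delete every observation that contains an entry lying in no other remaining observation. Let $n$ and then the number of rounds tend to infinity. On the tree this iterates (4) from $x=1$. So $\mu\prod x_b^{\max}\,n^2$ observations remain, supported on $\sum\bar N_b\mathbb P(\mathrm{Poisson}(z_b)\ge2)\,n^2$ entries, up to $o(n^2)$ in expectation. The rank is therefore at most $(R_S+o(1))n^2$. This forces convergence and equality in every instance of (A1), and gives the rank. ∎

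We attach smooth weights to the observations. Let $e_\tau$ be independent standard exponential variables, and put $w_\tau=(e_\tau+\log p)_+$ and $\Omega=\{\tau:w_\tau>0\}$. For $\theta\ge1$, define

$$L=\theta\sum_\tau w_\tau a_\tau a_\tau^T,\qquad L_0=\sum_{\tau\in\Omega}a_\tau a_\tau^T.$$

**Lemma 1.** *For $0<s<1/2$, the expected number of eigenvalues of $L/\theta$ in $(0,s]$ is at most $Cn^2/\log(1/s)+Cn$.*

*Proof.* By interlacing we may omit centering. By Cauchy–Binet and integrality, the product of the nonzero eigenvalues is at least $\prod_{\tau\in\Omega}\min(1,w_\tau)$. Hence the sum of $\log_+(1/\cdot)$ over these eigenvalues is at most $\operatorname{tr}(L/\theta)+\sum_{\Omega}\log_+(1/w_\tau)$. This has mean $O(n^2)$. ∎

## B The function $\Theta$ and the proof of Theorem 2

Let $E_b=U_bV_b^T$. Let $\mathcal T_b$ be the tangent space at $A_b$, with projection $P_bZ=Z-(I-U_bU_b^T)Z(I-V_bV_b^T)$, and put $P_b^\perp=I-P_b$. Then

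$$\partial_b=\{E_b+W:\ P_bW=0,\ \|W\|_{\rm sp}\le1\},$$

and its support function is $f_b(H)=\langle E_b,H\rangle+\|P_b^\perp H\|_*$. Consequently

$$d_b(u)=\lim\mathbb E\Big[\frac{r_b}n+u^2\|P_bG\|^2+\sum_i\big(u\sigma_i(P_b^\perp G)-n^{-1/2}\big)_+^2\Big].\tag{7}$$

It follows that $u^2-d_b(u)$ is convex in $u$ and concave in $u^2$. Also $0<d_b(0)\le d_b(u)\le d_b(0)+u^2$ and $d_b(u)\ge(u-C)_+^2$. Maximizing a quadratic shows that, for $s\ge0$,

$$d_b(u)\le(u-s)^2+t^2\ \text{ for all }u\ge0\quad\Longrightarrow\quad\Lambda_b(\ell)\ge s^2-\frac{1-\ell}\ell t^2.\tag{8}$$

Before the limit in $n$, $d_b(u)$ is the minimum of $(u-s_Y)^2+t_Y^2$ over random $Y\in n^{-1/2}\partial_b$. Here $s_Y=\mathbb E\langle Y,G\rangle$ and $t_Y^2=\mathbb E\|Y\|^2-s_Y^2\ge r_b/n$. So $\Lambda_b(\ell)$ is the limit of $\max_Y[s_Y^2-t_Y^2(1-\ell)/\ell]$. It is therefore bounded above and increases with slope at least $d_b(0)$.

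Increasing $\mu$ adds terms to (3), so no $\ell_b$ decreases. For the block with the largest $\rho_b$, the increase of $\ell_b$ is bounded below uniformly in $\rho$. Indeed, with positive probability the sum in (3) changes from empty to nonempty, and then $v_b$ drops from $\rho_b$ to at most $2\rho_b/3$. Thus

$$\Theta(\lambda,\mu)>0\ \text{ for }\mu>\mu_c,\qquad \Theta(\lambda,\mu)<0\ \text{ for }\mu<\mu_c.$$

The sum $\sum\bar N_b\ell_b=R_{\{1,2,3\}}$ tends to $0$ as $\mu\to0$ and to $\sum\bar N_b$ as $\mu\to\infty$. Hence $0<\mu_c<\infty$.

If $\Theta>0$, each term $\rho_b\Lambda_b$ is bounded on the simplex, because all the terms are bounded above. So the condition $\Theta>0$ is open in $\lambda$.

**Proof of Theorem 2.** Let $\mathcal A$ consist of a maximal independent set of rows of the incidence matrix. For $s\in\mathbb R^3$, put $\Phi_n(s)=n^{-2}\mathbb E\log\det(\mathcal Ae^s\mathcal A^T)$. This function is convex. By Proposition 1, $\Phi_n-\Phi_n(0)$ converges to a convex function $\Phi$ with $\partial\Phi/\partial s_b=\bar N_b\ell_b(e^s)$. The $\ell_b$ are continuous, because $v_b$ is monotone and homogeneous in $\rho$.

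Expand the determinant by Cauchy–Binet. Nonzero squared minors are at least $1$, and their sum is at most $3^{|\Omega|}$. A basis chosen greedily in decreasing order of $s_b$ has the largest weight. Hence, with $R_\emptyset=0$,

$$\Phi(s)=\int_0^\infty R_{\{b:s_b>t\}}\,dt+O(1)\qquad(s\ge0).\tag{9}$$

Suppose (5) holds. By (9), for small $\gamma>0$ the function $\Phi(s)-\sum\bar N_b(M_b+\gamma)s_b$ attains its minimum on $s\ge0$. At a minimizer, $\ell_b(e^s)\ge M_b+\gamma$ for all $b$. This gives $\rho^*$.

Now take any $\rho$, and write $\ell_b=\ell_b(\rho)$ and $q=\rho/\rho^*$. The operator $Q=q^{1/2}\Pi_{\rho^*}$ satisfies $\Pi_\rho Q=Q$. Apply Cauchy–Schwarz to $\mathbb E\langle Q,\Pi_\rho\, q^{1/2}\ell^*/\ell\rangle_{\rm HS}$ to obtain

$$\sum_bq_b\bar N_b\big(\ell_b^*-(\ell_b^*)^2/\ell_b\big)\ge0.$$

The tangent to the convex function $u^2-d_b(u)$ at $u_b^*$ gives the hypothesis of (8), with $s=(1-M_b)u_b^*$ and $t^2=s^2M_b/(1-M_b)$. Since $M_b<\ell_b^*$ and $1-\ell_b\ge e^{-\nu_b}$, the weights (6) satisfy

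$$\lambda_b^2\rho_b\Lambda_b(\ell_b)\ge q_b\bar N_b\big(\ell_b^*-(\ell_b^*)^2/\ell_b\big)+c\rho_b.$$

Summing over $b$ gives $\Theta(\lambda,\mu)\ge c$.

Conversely, let $\mu$ be below the infimum in the theorem. Each $R_S$ is strictly increasing in $\mu$, since a new observation meets a previously unobserved entry with positive probability. So some inequality in (5) is strictly reversed. By (9), for small $\gamma>0$ the convex function $\Phi(s)-\sum\bar N_b(M_b-\gamma)s_b$ is unbounded below on $s\ge0$. Its minimizer on $[0,K]^3$ therefore has a coordinate equal to $K$, and $\ell_b(e^s)\le M_b-\gamma$ whenever $s_b>0$. For any fixed $\lambda$ and large $K$,

$$\sum_b\lambda_b^2e^{s_b}\Lambda_b(\ell_b(e^s))\le C-ce^K<0.$$

Thus $\mu\le\mu_c(\lambda)$. ∎

## C A smoothed problem

**Gaussian coordinates.** Let $g$ be a collection of independent matrices with $N(0,1/n)$ entries in orthonormal coordinates. It contains one matrix for each frame $U_b,V_b$, and a spare element $G^0\in\mathcal E$. The frames are the polar factors of their matrices.

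With probability $1-e^{-cn}$, the singular values of these six matrices lie in a fixed interval $[c,C]$. Fix a smooth, odd, compactly supported $\chi$ with $|\chi|\le1$ and $\chi=1$ on that interval. In the smoothed problem, $E_b$ and $P_b$ are built from frames obtained by applying $\chi$ to the singular values. They agree with the true ones outside an event that is negligible in every estimate below.

**The problem.** Let $e^{-\sqrt{\log n}}\le\varepsilon\le1$, $1\le\theta\le\log n$ and $0\le\eta\le1/2$. Put $h(M)=(1-\eta)\sum_i\log\cosh\sigma_i(M)$, and define

$$F_b(H_b)=\langle E_b,H_b\rangle+\min_{Z_b}\Big\{h(H_b-P_bZ_b)+\frac\varepsilon2\|Z_b\|^2\Big\},$$

$$\Psi=\min_{H\in\mathcal E}\Big\{\sum_b\lambda_bF_b(H_b)+\frac\varepsilon2\|H\|^2+\frac12\langle H,LH\rangle\Big\}\le0.$$

Let $W=\nabla h(H-PZ)$ blockwise, and let $Y=\lambda(E+W)+\varepsilon H$. The quantities $Z,W,Y$ are functions of $(H,g)$, with $\varepsilon Z=PW$ and $\|W\|_{\rm sp}\le1-\eta$. Unless they are being differentiated, all functions are evaluated at the minimizer $H$, where $Y=-LH$.

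From $\log\cosh s\ge|s|-1$ and comparison with $H=Z=0$, we get

$$F_b(H_b)\ge f_b(H_b)-C\eta\sqrt n\|H\|-Cn,\qquad \langle H,LH\rangle+\varepsilon\|H\|^2+\varepsilon\|Z\|^2\le C\sqrt n\|H\|.\tag{10}$$

Moreover,

$$Y=\lambda(E+P^\perp W)+\Delta,\qquad \Delta=\varepsilon H+\varepsilon\lambda Z.\tag{11}$$

A prime denotes the Jacobian in $H$. Put $B=Y'$, $K=(B+L)^{-1}$ and $\bar K=\mathbb E_gK$. Since $\varepsilon\preceq B\preceq C$, we also have $\varepsilon\preceq\bar K^{-1}-L\preceq C$.

**Concentration.** Write $X\prec a$ if $\|X\|_{L^k}\le n^{o(1)}a$, uniformly for $k$ up to any fixed power of $\log n$. This relation is stable under products, conditional expectations and maxima of polynomially many variables. The matrix Chernoff bound [22] gives $\|L\|,\|L_0\|\prec1$. Also $|\Omega|\prec n^2$.

Let $\partial_\tau=\partial/\partial w_\tau$. We use the moment forms of the Gaussian and exponential Poincaré inequalities, valid for $k\ge2$:

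$$\|f-\mathbb E_gf\|_{L^k}\le C\sqrt{k/n}\,\|\nabla_gf\|_{L^k},\qquad \|f-\mathbb E_wf\|_{L^k}\le Ck\Big\|\Big(\sum_{\tau\in\Omega}(\partial_\tau f)^2\Big)^{1/2}\Big\|_{L^k}.\tag{12}$$

The first also holds conditionally on $w$. Our resulting bounds are uniform in the test vectors, because they involve only norms of derivatives. We also use the Gaussian covariance identity: if $\mathbb E_gf=0$, then

$$\mathbb E_g[f\phi]=\frac1n\mathbb E_g\langle\mathsf Df,\nabla_g\phi\rangle,\qquad \mathsf Df(g)=\int_0^1\mathbb E_{\tilde g}\nabla f(sg+\sqrt{1-s^2}\,\tilde g)\,ds,\tag{13}$$

where $\tilde g$ is an independent copy of $g$. If the first two derivatives of $f$ have norm $\prec1$, then so do $\mathsf Df$ and its derivative.

**Admissible fields.** Call an operator-valued function of $(H,g)$ *regular* if, at the minimizer, the following hold:

- its operator norm is $\prec1$;
- its first and second derivatives have operator norm $\prec1$ and Hilbert–Schmidt norm $\prec\sqrt n$, uniformly over unit directions.

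A vector field is regular if its full Jacobian is. A regular field is *admissible* if it is $\mathcal G$-equivariant. For vector fields we also require a change of sign when $H$, $G^0$ and the matrices generating the $U_b$ all change sign. The minimizer has this symmetry, so an admissible vector field $\psi$ satisfies $\mathbb E_g\psi=0$. By (12) and the next lemma, $\langle x,\psi\rangle\prec n^{-1/2}$ for unit $x$.

**Lemma 2.** *The fields $H,Z,W,Y$ are admissible. The operator $K$ is regular for fixed $w$. The minimizer is $C\varepsilon^{-3}$-Lipschitz in $g$ for every $L$, its second derivative in $g$ has norm $\prec1$, and $\|H\|_{\rm sp}\prec1$.*

*Proof.* Regular operators are closed under sums, products, and inverses of norm $\prec1$. Regular maps are closed under composition. Multiplication of matrices of spectral norm $\prec1$ is regular, because the operator $X\mapsto Q_1XQ_2$ has Hilbert–Schmidt norm $\|Q_1\|\|Q_2\|$.

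Applying $\chi$ or $\tanh$ to singular values is also regular. To see this, pass to the symmetric dilation and use Fourier inversion and Duhamel's formula. The $j$-th derivative is an integral, against a finite measure, of products $O_0X_1O_1\cdots X_jO_j$, where the $O_i$ are unitary and the $X_i$ are the increments in some order. For $j\ge2$, fixing all but one increment at unit Frobenius norm leaves an operator of norm $O(1)$ and Hilbert–Schmidt norm $O(\sqrt n)$.

We have $\|Z\|_{\rm sp}\le2/\varepsilon$, and the $Z$-Jacobian of $\varepsilon Z-PW$ is at least $\varepsilon$. Implicit differentiation now shows that $Z,W,Y$ are regular and that $\|\partial Y/\partial g\|\le C\varepsilon^{-2}$. The derivative of the minimizer is $-K\,\partial Y/\partial g$, which gives both derivative bounds. The last assertion follows from $\mathbb E_gH=0$, Gaussian concentration of $u^TH_bv$, and nets on the two spheres. ∎

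## D The two fields

For an admissible operator $J$ on $\mathcal E$, define

$$\Sigma_J=\mathbb E_g[JK]\,\bar K^{-1}.$$

Let $\beta_J$ be the block scalar associated with $\mathbb E\Sigma_J$ by (F2). For an admissible vector field $\psi$, put $\beta_\psi=\beta_{\psi'}$ and $\hat\psi=\psi-\beta_\psi H$. Write $Q\approx\tilde Q$ if $\|Q-\tilde Q\|_{\rm HS}\prec\sqrt n$. After multiplication by any operator of norm $\prec1$, the traces of $Q$ and $\tilde Q$ then differ by $\prec n^{3/2}$.

**Lemma 3.** *Let $J,\psi,\phi$ be admissible. Then $\Sigma_J\approx\beta_J$, and $n\mathbb E_g[\hat\psi\hat\phi^T]\approx\sigma$ for a deterministic block scalar $\sigma\prec1$. If $x$ is a block component of any $a_\tau$, then*

$$\|(\Sigma_J-\beta_J)^Tx\|\prec n^{-1/2},\qquad \langle x,(n\mathbb E_g[\hat\psi\hat\phi^T]-\sigma)x\rangle\prec n^{-1/2}.$$

*Proof.* Call a family of operators $(R_\tau)_{\tau\in\Omega}$ *small* if

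$$\max_\tau\|R_\tau\|_{\rm HS}\prec n^{-1/2},\qquad \sup_{\|x\|=\|y\|=1}\sum_{\tau\in\Omega}\langle x,R_\tau y\rangle^2\prec n^{-1}.$$

Smallness is preserved by transposition, and by multiplication by operators of norm $\prec1$ that do not depend on $\tau$. We repeatedly use $\sum_{\Omega}\langle a_\tau,v\rangle^2\le\|L_0\|\|v\|^2$.

*Step 1: small derivatives suffice.* Suppose $R(w)$ is equivariant, $\|R\|\prec1$, and $(\partial_\tau R)$ is small. Applying (12) entrywise gives $\mathbb E\|R-\mathbb ER\|_{\rm HS}^2\prec n$. Applying it to this norm, and then using (F2), gives $R\approx\beta$ for the block scalar $\beta$ of $\mathbb ER$.

Let $x$ be the $b$-th component of $a_\tau$. By transitivity, $\mathbb E\|(R-\beta)^Tx\|^2$ does not depend on $\tau$. By (F1), its average over all triples is $\prec1/n$. The second smallness condition and (12) then give $\|(R-\beta)^Tx\|\prec n^{-1/2}$.

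*Step 2: the family $(\partial_\tau\Sigma_J)$ is small.* Put $H_\tau=\langle a_\tau,H\rangle$, so that $\partial_\tau H=-\theta H_\tau Ka_\tau$. The operator $Q=(J-\Sigma_J)K$ satisfies $\mathbb E_gQ=0$ for every $w$. Let $Q_\tau$ be its derivative in $H$ in the direction $Ka_\tau$, at fixed $w$. Differentiating $\mathbb E_gQ=0$ gives

$$(\partial_\tau\Sigma_J)\bar K=-\theta\,\mathbb E_g[(Qa_\tau)(Ka_\tau)^T]-\theta\,\mathbb E_g[H_\tau Q_\tau].$$

Both expectations are covariances, and (12) gives $\|\operatorname{Cov}_g(Ka_\tau)\|\prec1/n$.

The first expectation has squared Hilbert–Schmidt norm at most $\mathbb E_g\|Qa_\tau\|^2\,\|\operatorname{Cov}_g(Ka_\tau)\|\prec1/n$. Its squared $(x,y)$ entries sum to at most

$$\max_\tau\operatorname{Var}_g\langle Ka_\tau,y\rangle\cdot\mathbb E_g\sum_\Omega\langle Q^Tx,a_\tau\rangle^2\prec1/n.$$

For the second expectation, let $\|\Gamma\|_{\rm HS}=1$. Regularity and (12) give $\operatorname{Var}_g\langle\Gamma,Q_\tau\rangle\prec1$, while $\mathbb E_gH_\tau^2\prec1/n$. This proves the first smallness condition. Also $\langle x,Q_\tau y\rangle=\langle a_\tau,K\nabla_H\langle x,Qy\rangle\rangle$, and the squares of these numbers sum to $\prec1$. Cauchy–Schwarz proves the second condition.

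*Step 3: covariances.* Put $\tilde\psi=\psi-\Sigma_{\psi'}H$, and define $\tilde\phi$ likewise. Then $R=n\mathbb E_g[\tilde\psi\tilde\phi^T]$ has norm $\prec1$. With $Q$ defined from $J=\psi'$,

$$\partial_\tau\tilde\psi=-(\partial_\tau\Sigma_{\psi'})H-\theta H_\tau Qa_\tau.$$

The first term contributes a small family to $\partial_\tau R$, by Step 2. By symmetry in $\psi$ and $\phi$, it remains to treat $R_\tau=n\mathbb E_g[H_\tau(Qa_\tau)\tilde\phi^T]$.

Let $\|\Gamma\|_{\rm HS}=1$. The vectors $Qa_\tau$ and $\tilde\phi$ are centered. Applying (12) along the singular vectors of $\Gamma$ gives $\|\Gamma\tilde\phi\|+\|\Gamma^TQa_\tau\|\prec n^{-1/2}$. So $\langle Qa_\tau,\Gamma\tilde\phi\rangle$ has gradient $\prec n^{-1/2}$ and conditional standard deviation $\prec1/n$. Hence $\|R_\tau\|_{\rm HS}\prec n\cdot n^{-1/2}\cdot n^{-1}$.

For the second condition, apply (13) to $f=\langle\tilde\phi,y\rangle$:

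$$\langle x,R_\tau y\rangle=\mathbb E_g\big[\langle Q^Tx,a_\tau\rangle\langle\mathsf Df,\nabla_gH_\tau\rangle\big]+\mathbb E_g\big[H_\tau\langle v,a_\tau\rangle\big].$$

Here $v$ is the total $g$-derivative of $Q^Tx$ in the direction $\mathsf Df$, so $\|v\|\prec1$. In the first term, the first factor is centered and its squares sum to $\prec1$, while the second factor has variance $\prec1/n$. In the second term, $\mathbb E_gH_\tau^2\prec1/n$. Cauchy–Schwarz shows that $(R_\tau)$ is small.

Step 1 now applies to both $\Sigma_J$ and $R$. The identity $\hat\psi=\tilde\psi+(\Sigma_{\psi'}-\beta_\psi)H$ transfers the bounds to $\hat\psi$ and $\hat\phi$. ∎

Since $BK=I-LK$, we have $\Sigma_B=\bar K^{-1}-L$. Thus $\kappa:=\beta_Y$ lies in $[\varepsilon,C]$, and $\bar K\approx K_0:=(\kappa+L)^{-1}$. Put $y_b=\mathbb E\operatorname{tr}_bK_0/N_b$. By Jensen's inequality, $c/\theta\le y_b\le1/\kappa_b$. For admissible $\psi$, Lemma 3 gives

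$$\mathbb E\operatorname{tr}_b(\psi'K)=\beta_{\psi,b}\,y_bN_b+O(n^{3/2+o(1)}).\tag{14}$$

Define $\xi=\kappa H-Y=-\hat Y$ and $\zeta=\omega H+Y$, where $\omega=y^{-1}-\kappa$. Then

$$H=y\xi+y\zeta,\qquad Y=-(1-\kappa y)\xi+\kappa y\zeta.\tag{15}$$

For a random matrix or element of $\mathcal E$, write $[X]=(\mathbb E\|X\|^2/n)^{1/2}$.

**Lemma 4.** *We have $\mathbb E\langle\xi_b,\zeta_b\rangle\prec\sqrt n$. If $1/[\zeta_b]\prec1$, then for each fixed $u\ge0$,*

$$n^{-1}\mathbb E\operatorname{dist}^2(u\zeta_b/[\zeta_b],\partial_b)\to d_b(u).$$

*Proof.* We have $\zeta=(\omega-L)K_0\xi$. The block traces of $(\omega-L)K_0=y^{-1}K_0-I$ have mean zero. Lemma 3 therefore gives $\mathbb E\langle\zeta_b,\hat\psi_b\rangle\prec\sqrt n$ for every admissible $\psi$. The case $\psi=Y$ is the first assertion. Using $\psi=\hat\psi+\beta_\psi H$, together with (14) and (15), we obtain

$$\mathbb E\langle\zeta_b,\psi_b\rangle=\frac{\mathbb E\|\zeta_b\|^2}{N_b}\,\mathbb E\operatorname{tr}_b(\psi'K)+O(n^{1/2+o(1)}).\tag{16}$$

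Suppose $\psi$ is the gradient in $\zeta_b$ of a scalar function of $(\zeta_b,g)$, and that its Hessian $J$, extended by zero to $\mathcal E$, is admissible. Then

$$\psi'K=J(\omega+B)K=J+J(\omega-L)K.$$

Since $\mathbb E_g[KJ]=\bar K\Sigma_J^T\approx K_0\beta_J$, the last term has expected trace $\prec n^{3/2}$. So (16) holds with $\operatorname{tr}J$ in place of $\operatorname{tr}_b(\psi'K)$. This is an approximate Gaussian integration by parts formula for $\zeta_b$.

Consider the test function

$$\vartheta(M)=\|uP_bM-E_b\|^2+\sum_i\varphi(u\sigma_i(P_b^\perp M)),$$

where $\varphi$ is $(|s|-1)_+^2$ convolved with $N(0,\delta^2)$ for a fixed $\delta>0$. It differs from $\operatorname{dist}^2(uM,\partial_b)$ by $O(\delta^2n)$.

Let $M_t=\sqrt t\,\zeta_b/[\zeta_b]+\sqrt{1-t}\,G_b^0/[G_b^0]$. We have $\|M_t\|_{\rm sp}\prec1$, and $\varphi''-2$ is a Schwartz function. So the gradient and Hessian of $\vartheta$ at $M_t$ are admissible, as in Lemma 2.

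Differentiate $\mathbb E\vartheta(M_t)$ in $t$. Integrate by parts approximately in $\zeta_b$ and exactly in $G_b^0$. The trace terms cancel, leaving $O(t^{-1/2}n^{1/2+o(1)})$. Integrate over $t$, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. ∎

Let $X$ be $H$ or $Y$ multiplied by a deterministic positive block scalar that is $\prec1$. Split $X=X^\xi+X^\zeta$ according to (15). If $[X]$ is bounded, pass to a subsequence along which $[X_b^\zeta]\to s_b$ and $[X_b^\xi]\to t_b$. By Lemma 4, $[X_b]^2\to s_b^2+t_b^2$.

**Lemma 5.** *Along this subsequence, the following hold.*

(a) *For every $u\ge0$, $\ \liminf\mathbb Ef_b(X_b)/n\ge us_b-\sqrt{d_b(u)(s_b^2+t_b^2)}$.*

(b) *If $\mathbb E\operatorname{dist}^2(X_b,\partial_b)=o(n)$, then $d_b(u)\le(u-s_b)^2+t_b^2$ for every $u\ge0$.*

(c) *Let $\Pi$ be an orthogonal projection depending only on $w$, with $[X-\Pi X]\to0$ and $\mathbb E\operatorname{tr}_b\Pi/N_b\to\pi_b>0$. Then $\sum_bt_b^2/\pi_b\le\sum_b(s_b^2+t_b^2)$.*

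*Proof.* Suppose $s_b>0$. Then Lemma 4 applies to $\bar\zeta=\zeta_b/[\zeta_b]$, and $\mathbb E\langle\bar\zeta,X_b\rangle/n\to s_b$. Part (a) follows from

$$u\langle\bar\zeta,X_b\rangle\le f_b(X_b)+\operatorname{dist}(u\bar\zeta,\partial_b)\|X_b\|.$$

Part (b) follows by expanding $[u\bar\zeta-X_b]^2$.

Suppose $s_b=0$. Part (a) follows from $f_b(X_b)\ge-\sqrt{r_b}\|X_b\|$ and $d_b(u)\ge d_b(0)$. In part (b) we have $t_b^2\ge d_b(0)$, and $d_b(u)\le u^2+d_b(0)$.

For (c), put $X^*_b=X_b^\xi/\pi_b$ and $q=\sum t_b^2/\pi_b$. Lemma 4 gives $\mathbb E\langle X,X^*\rangle/n\to q$. Lemma 3 gives $[\Pi X^*]^2\to\sum\pi_b(t_b/\pi_b)^2=q$. Now apply Cauchy–Schwarz to $\mathbb E\langle X,\Pi X^*\rangle$. ∎

## E Proof of Theorem 1, part 2

Choose $\rho$ with $\sum\lambda_b^2\rho_b\Lambda_b(\ell_b(\rho))<0$. Set $\eta=0$ and $\theta=\log n$. We claim that there is $c_0>0$ such that $\liminf\mathbb E(-\varepsilon\Psi)/n\ge c_0$ for every fixed $\varepsilon\in(0,1]$.

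Otherwise, $\mathbb E(-\varepsilon\Psi)=o(n)$ along a sequence with $\varepsilon\ge1/\log n$. Strong convexity in $(H,Z)$ gives $\Psi\le-c\varepsilon(\|H\|^2+\|Z\|^2)$, so $[\Delta]\to0$. By (11), Lemma 5(b) applies to $X=Y/\lambda$. Since $Y=-LH$, Lemma 5(c) applies to $\rho^{1/2}Y$ and $\Pi_\rho$. Together with (8), these give

$$\sum_b\lambda_b^2\rho_b\Lambda_b(\ell_b)\ge\sum_b\lambda_b^2\rho_b\Big(s_b^2+t_b^2-\frac{t_b^2}{\ell_b}\Big)\ge0.$$

This contradiction proves the claim.

We have $\|\nabla_g\Psi\|\prec\sqrt n$ and $\partial_\tau\Psi=\theta H_\tau^2/2\prec1/n$. So (12) gives $\operatorname{Var}\Psi\prec1$. Fix $\varepsilon$ small enough. By the claim and (10), with high probability

$$\sum_b\lambda_bf_b(H_b)\le-2n,\qquad \|H\|\le C\sqrt n.$$

Let $H^0$ be the projection of $H$ onto $\ker L$. By (10), the eigenvalues of $L/\theta$ above $\theta^{-1/2}$ contribute $O(n/\sqrt\theta)$ to $\|H-H^0\|^2$. By Lemma 1, the expected number of remaining nonzero eigenvalues is $o(n^2)$. By Lemma 2 and (12), each contributes $O(1/n)$ in conditional mean. Thus $[H-H^0]\to0$, and $\sum\lambda_bf_b(H_b^0)\le-n$ with high probability.

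For every $X\in\mathcal E_b$,

$$\|A_b+X\|_*\le\|A_b\|_*+f_b(X)+\|X\|^2/\sigma_{\min}.$$

To prove this, drop the index $b$, and put $Q_1=(I-UU^T)XVD^{-1/2}$ and $Q_2=X^TUD^{-1/2}$. Then

$$A+PX=(UD^{1/2}+Q_1)(VD^{1/2}+Q_2)^T-Q_1Q_2^T.$$

Bound the nuclear norm of each product by half the sum of the squared Frobenius norms of its factors, and add $\|P^\perp X\|_*$.

Hence, for a small constant $c$, the feasible point $A+c\sigma_{\min}H^0$ lowers the objective by at least $cn\sigma_{\min}/2$. The objective is $C\sqrt n$-Lipschitz, which proves part 2. ∎

## F Proof of Theorem 1, part 1

We may assume that the observations contain three independent Bernoulli samples $\Omega_1,\Omega_2,\Omega_3$. The first has density above $\mu_c$, and the other two have small positive densities. Define $L$, $\ell_b$ and $\Theta>0$ from $\Omega_1$. Set $\theta=1$ and $\varepsilon=e^{-\sqrt{\log n}}$.

**Step 1: for some fixed $\eta>0$, $[H]$ is bounded.** Otherwise there is a sequence along which $\eta\to0$ and $[H]\to\infty$. Put $X=H/[H]$, so that $\sum(s_b^2+t_b^2)=1$. By (10) and $\Psi\le0$,

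$$\sum_b\lambda_b\mathbb Ef_b(X_b)\le o(n),\qquad\mathbb E\langle X,LX\rangle=o(n).\tag{17}$$

Let $\mathcal V$ be spanned by the eigenvectors of $L$ with eigenvalue below a level that tends to zero sufficiently slowly. Then $X$ is within $o(1)$ of $\mathcal V$ in the norm $[\cdot]$. By Lemma 1, $\mathcal V$ contains $\ker L$ with expected codimension $o(n^2)$. The projection onto $\rho^{-1/2}\mathcal V$ thus has limiting normalized block traces $1-\ell_b(\rho)$. Lemma 5(c) gives, for every $\rho$,

$$\sum_b\frac1{\rho_b}\Big(s_b^2+t_b^2-\frac{t_b^2}{1-\ell_b(\rho)}\Big)\ge0.\tag{18}$$

In particular, $\max s_b>0$.

Fix $0<\delta<1$. There exist $\rho$ and $u$ such that, writing $\ell_b=\ell_b(\rho)$,

$$u_b\in\operatorname*{argmax}_{u\ge0}\,[\ell_bu^2-d_b(u)],\qquad\frac1{\rho_b}=(1-\ell_b)k_b,\qquad k_b=\frac{\lambda_bu_b+\delta}{s_b+\delta}.$$

This follows from Kakutani's fixed point theorem. The sets of maximizers are intervals, by concavity in $u^2$, and they have closed graph. They are uniformly bounded because $1-\ell_b\ge e^{-\nu_b}$. So the displayed relations map a compact box of values of $\rho$ into itself.

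The arithmetic–geometric mean inequality gives

$$2\lambda_b\sqrt{d_b(u_b)(s_b^2+t_b^2)}\le\frac{\lambda_b^2d_b(u_b)}{\ell_bk_b}+\ell_bk_b(s_b^2+t_b^2).$$

Inserting this in Lemma 5(a) and rearranging, we obtain

$$\liminf\frac{2\lambda_b\mathbb Ef_b(X_b)}n\ge\lambda_b^2\rho_b\Lambda_b(\ell_b)+\frac1{\rho_b}\Big(s_b^2+t_b^2-\frac{t_b^2}{1-\ell_b}\Big)-\frac{(k_bs_b-\lambda_bu_b)^2}{k_b}.$$

The last fraction equals $\delta^2(1-k_b)^2/k_b$, which is at most $C\delta$. Also $\rho_b\ge1/k_b\ge cs_b$. Sum over $b$ and use (17) and (18) to get

$$0\ge c\,\Theta\max_bs_b-C\delta.$$

This is false for small $\delta$, which proves the claim. Fix such an $\eta$ from now on.

**Step 2: $\kappa_b$ and $y_b$ are of order one.** By (10), $[\Delta]\le C\sqrt\varepsilon$. Apply Lemma 5(b) to $Y/\lambda$ with $u=s_b$. Along every convergent subsequence this gives $t_b^2\ge d_b(0)$, so $[\xi_b]\ge c$. Since $y_b[\xi_b]\le[H]+o(1)$, we get $y_b\le C$.

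Vectors in $\mathcal E_b\cap\ker L$ are eigenvectors of $K_0$ with eigenvalue $1/\kappa_b$. Hence $\kappa_by_b\ge e^{-\nu_b}-o(1)$, and so $\kappa_b\ge c$. The bounds $\kappa_b\le C$ and $y_b\ge c$ were noted in Section D.

**Step 3: a certificate with a uniformly small defect.** The Hessian of a partial minimum satisfies $B\succeq\varepsilon I+\varepsilon\lambda Z'^TZ'$. Hence $\Delta'^T\Delta'\preceq C\varepsilon B$, and so $\|\Delta'K^{1/2}\|\le C\sqrt\varepsilon$. Since $\mathbb E\operatorname{tr}K\le Cn^2$, equation (14) gives $\|\beta_\Delta\|\le C\sqrt\varepsilon$.

Put $\beta=\beta_\Delta/\kappa$ and $\psi=\Delta-\beta Y$. Then $\beta_\psi=0$ and $[\psi]\le C\sqrt\varepsilon$. By Lemma 3, $n\mathbb E_g[\psi\psi^T]\approx\sigma$, and taking block traces gives $\|\sigma\|\le C\varepsilon$.

Let $f=\langle x,\psi\rangle$, where $x$ is a block component of some $a_\tau$. The variable $\langle\mathsf Df,\nabla_gf\rangle$ has conditional mean $n\mathbb E_gf^2$. By Lemma 3 and (12), it differs from $\langle x,\sigma x\rangle$ by $\prec n^{-1/2}$. Apply (13) with $\phi=f^{k-1}$ and $k=2\lceil\log^2n\rceil$. Hölder's inequality gives $\|f\|_{L^k}^2\le Ck\varepsilon/n$.

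Now set $\tilde\lambda=\lambda/(1-\beta)$ and $\psi^*=\psi/(1-\beta)$. By (11) and a union bound, with high probability

$$Y=\tilde\lambda(E+P^\perp W)+\psi^*,\qquad\max_{\tau,b}|\langle(a_\tau)_b,\psi^*_b\rangle|\le C\log n\,\sqrt{\varepsilon/n}.\tag{19}$$

**Step 4: injectivity on $\mathcal T=\bigoplus\mathcal T_b$.** We have $\bar K\preceq\Sigma_B^{-1}$ and

$$\Sigma_B^{-1}-\kappa^{-1}=\kappa^{-1}(\kappa-\Sigma_B)\Sigma_B^{-1}.$$

So Lemma 3, Step 2 and (12) give $\max_\tau\langle a_\tau,Ka_\tau\rangle\le C$ with high probability.

For $X\in\mathcal T$, moving $H$ and $Z$ together shows that $\langle X,BX\rangle\le C\varepsilon\|X\|^2$. Let $\mathcal N$ be spanned by the eigenvectors of $PLP|_{\mathcal T}$ with eigenvalue at most $\log^{-2}n$. Then

$$\langle a_\tau,Ka_\tau\rangle\ge\sup_{X\in\mathcal N}\{2\langle a_\tau,X\rangle-\langle X,(B+L)X\rangle\}\ge c\log^2n\,\|P_{\mathcal N}a_\tau\|^2.$$

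For $j=2,3$, let $L_j=\sum_{\Omega_j}a_\tau a_\tau^T$. By (F1), $\mathbb EL_j$ is a block scalar of order one. The subspace $\mathcal N$ is independent of $\Omega_2$, and $\|P_{\mathcal N}a_\tau\|^2\le C\log^{-2}n$. The matrix Chernoff bound [22] shows that, with high probability, the compression of $L_2$ to $\mathcal N$ is at least $c$, and $\|L_2\|\le C\log n$.

Split $X\in\mathcal T$ into $X_1\in\mathcal N$ and $X_2\perp\mathcal N$. Then

$$\langle X,LX\rangle\ge\|X_2\|^2/\log^2n,\qquad\|L_2^{1/2}X\|\ge c\|X_1\|-C\sqrt{\log n}\,\|X_2\|.$$

Hence the compression of $L+L_2$ to $\mathcal T$ is at least $c\log^{-3}n$. The operator

$$\mathcal R=(L+L_2)\big(P(L+L_2)P|_{\mathcal T}\big)^{-1}P$$

satisfies $P\mathcal R=P$ and, with high probability, $\|\mathcal R\|\le\log^Cn$. Its range lies in the span of the observed $a_\tau$.

**Step 5: removing the defect.** Put $c_\tau=\langle a_\tau,(\mathbb EL_3)^{-1}\psi^*\rangle$, and let $p_3$ be the sampling probability of $\Omega_3$. Define

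$$\Xi=L_3(\mathbb EL_3)^{-1}\psi^*-\psi^*=\sum_\tau(\mathbf 1_{\tau\in\Omega_3}-p_3)c_\tau a_\tau.$$

Then

$$Y^*=Y-(\psi^*+\Xi)+\mathcal R\Xi=\tilde\lambda(E+P^\perp W)-(I-\mathcal R)\Xi$$

lies in the span of the observed $a_\tau$, and $PY^*=\tilde\lambda E$.

Condition on everything except $\Omega_3$. Each block of $(I-\mathcal R)\Xi$ is a sum of independent centered matrices. By (19), each summand has norm at most $\sqrt\varepsilon\log^Cn$. For a unit vector $u$, fact (F1) gives

$$\sum_j\sum_\tau p_3c_\tau^2\big\langle((I-\mathcal R)a_\tau)_b,\,ue_j^T\big\rangle^2\le Cn\max_\tau c_\tau^2\,\|I-\mathcal R\|^2\le\varepsilon\log^Cn,$$

where the $e_j$ are the coordinate vectors. The same bound holds with rows and columns exchanged. The matrix Bernstein inequality [22] now gives $\|(I-\mathcal R)\Xi\|_{\rm sp}\le\sqrt\varepsilon\log^Cn\to0$ with high probability. Therefore

$$PY^*=\tilde\lambda E,\qquad\|P_b^\perp Y_b^*\|_{\rm sp}<\tilde\lambda_b\quad\text{for all }b.\tag{20}$$

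**Step 6: the prescribed weights.** We have obtained (20) for weights $\tilde\lambda=\lambda+o(1)$. Since the condition $\Theta>0$ is open, Steps 1–5 also apply to the six weight vectors obtained by changing one coordinate of the limiting weights by $\pm\gamma$, for a small fixed $\gamma$. For large $n$, the convex hull of the six resulting vectors $\tilde\lambda$ contains the prescribed weights. The corresponding convex combination of certificates satisfies (20) with $\tilde\lambda=\lambda$.

Let $X\ne0$ lie in the kernel of the observation operator. By Step 4, $P^\perp X\ne0$. Hence

$$\sum_b\lambda_b\big(\|A_b+X_b\|_*-\|A_b\|_*\big)\ge\sum_b\lambda_bf_b(X_b)>\langle Y^*,X\rangle=0.$$

So $(A_1,A_2,A_3)$ is the unique solution of (2). ∎
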